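# Minimax Offline Evaluation of Online Reinforcement Learning Algorithms in Continuous MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Replay evaluators use logged data to predict how a reinforcement learning algorithm would learn online. Existing guarantees require either discrete states or a known logging policy and short episodes. We determine how long a log can stand in for a continuous environment when the logging policy is unknown. Suppose that states have dimension $d$, actions have $m$ continuous coordinates, and the dynamics have Hölder smoothness $\beta$. With $b=\min(\beta,2)$, a log of $N$ transitions can reproduce the behavior of every learning algorithm for

$$\Theta\big(N^{2b/(m+\max(d,\,2b))}\big)$$

steps, and no longer. A polynomial-time evaluator attains this length without knowing $\beta$. In particular, with finitely many actions, twice differentiable dynamics and at most four state variables, the length is linear in $N$, as in the tabular case. For $\beta\le2$, averaging runs of the evaluator estimates performance with the minimax error at every horizon, up to a factor $N^{o(1)}$. Smoothness beyond order two is of no use to any simulator. An estimator can exploit it, but only through superpolynomially many calls to a black-box learner.

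## 1 Introduction

Before deploying a learning algorithm on patients, students or machines, one would like to try it on data that already exist. Evaluating a fixed policy does not answer this need, because a learner's early experience determines what it does later. Mandel et al. (2016) formalized the problem and gave three evaluators. Two of them, Queue and per-state rejection sampling, need logged visits to the learner's exact state, which do not exist in a continuous space. The third, per-episode rejection sampling, needs the logging probabilities. Its cost can be exponential in the episode length, and it cannot evaluate a deterministic policy with continuous actions. They left sample complexity and tight deviation bounds as open problems.

We address both problems for smooth continuous Markov decision processes (MDPs). The difficulty is that a logged transition is now always slightly wrong for the learner's request. These errors accumulate over the learner's whole lifetime, and they grow as it uses up the transitions near its favorite actions.

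Our evaluator surrounds each request with a small simplex of unused logged inputs. It returns the outcome stored at one vertex, drawn with the barycentric weights of the request. Its performance is governed by the exponent

$$\alpha_\beta=\frac{2\beta}{m+\max(d,2\beta)},$$

taken at $b=\min(\beta,2)$. Table 1 shows that this evaluator is optimal among simulators and, when $\beta\le2$, has the best exponent of any method.

| Goal | Longest horizon | Theorems |
|---|---|---|
| Generate a history with nearly the online distribution | $\Theta(N^{\alpha_b})$ | 4.1, 6.1 |
| Estimate performance with polynomially many calls to the learner | $N^{\alpha_b}$, up to a factor $O(\log N)$ | 4.1, 6.1 |
| Estimate performance by any means | $N^{\alpha_\beta+o(1)}$ | 4.1, 6.2, 7.1 |

Table 1: The number of learning steps that $N$ logged transitions support, at a small constant error. For $\beta>2$, achievability in the last row assumes densities bounded away from zero.

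It is instructive to compare with fitting a model. Even the mean of a binary outcome cannot be learned with squared error below order $N^{-2\beta/(m+d+2\beta)}$ (Stone 1982). A guarantee based on the accuracy of the model therefore stops at $N^{2\beta/(m+d+2\beta)}$ steps. For $\beta\le2$, replay replaces the sum $d+2\beta$ by a maximum. With four state variables, finitely many actions and $\beta=2$, this is the difference between $\sqrt N$ steps and $N$ steps.

## 2 Background and Setting

States $s$ lie in the torus $\mathbb T^d=(\mathbb R/\mathbb Z)^d$, with $d\ge1$. The torus lets us avoid boundary effects. An action is a pair $(k,u)$ of a *label* $k\in\{1,\dots,A\}$ and a vector $u\in\mathbb T^m$, where $A\ge2$. Finite action sets correspond to $m=0$. We write $x=(s,u)$ and $D=d+m$, and call $(k,x)$ an *input*. Distances are in the sup norm.

An input produces an *outcome* $y\sim P_{k,x}$ in a standard Borel space. The outcome contains the reward, the next state and any further observations. We assume the following.

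- **(A1) Smoothness.** Each $P_{k,x}$ has a density $p_{k,x}$ with respect to some unknown probability measure $\nu_k$. For every $y$, the function $x\mapsto p_{k,x}(y)^{1/4}$ has Hölder-$\beta$ norm at most $L$. That is, its derivatives up to order $j=\lceil\beta\rceil-1$ are bounded by $L$, and those of order $j$ are $(\beta-j)$-Hölder with constant $L$.
- **(A2) Noise.** Under every $P_{k,x}$, the next state has density at most $B$. The first state has a known density, also at most $B$.
- **(A3) Coverage.** The log consists of $N$ i.i.d. transitions $(K_i,X_i,Y_i)$ with $Y_i\sim P_{K_i,X_i}$. The input distribution is unknown and satisfies $\Pr(K_i=k,\,X_i\in E)\ge\mathrm{vol}(E)/B$ for all $k$ and $E$.

For densities bounded away from zero, (A1) is ordinary Hölder smoothness. The fourth root also admits densities that vanish, so the MDP need not mix quickly. No regularity in $y$ is assumed, and the logging policy may be arbitrarily rough.

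Episodic data fit this setting. Add a label whose outcome is a fresh initial state, and have the learner play it between episodes. On a fair coin, each logged episode then contributes either one uniformly chosen transition, or its initial state paired with a uniform $x$.

A learner $\mathbb A$ is any randomized rule for choosing actions from the past. Let $H_T$ be its history over $T$ steps, counted across all episodes. For a statistic $f(H_T)\in[0,1]$, such as the average reward, let $J$ be its online expectation. We want three things from an evaluator.

1. *A faithful history.* The distribution of the generated history, averaged over the log, should be close in total variation (TV) to that of $H_T$. Halting early counts as an error, so this also controls bias due to termination.
2. *An accurate estimate* of $J$.
3. *Few calls to the learner.* A call presents any history to $\mathbb A$ and receives the distribution of its next action.

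Throughout, $b=\min(\beta,2)$ and $\alpha=\alpha_b$. We take $L\ge2$ and $B\ge4A$. Positive constants $c,C,C_0,\dots$ depend only on $d,m,A,\beta,L,B$, and we assume $N\ge C$. Full proofs are in the appendix.

## 3 Related work

Replay of learning algorithms was developed for contextual bandits by Li et al. (2011) and Dudík et al. (2012), and for reinforcement learning by Mandel et al. (2016). Tang et al. (2022) combine it with a learned discrete latent state and study the result empirically. Wang et al. (2022) tune learners inside a nearest-neighbor model.

The closest method is that of Fonteneau et al. (2010; 2013), who join nearby logged transitions without replacement to evaluate a fixed policy under Lipschitz assumptions. Giegrich, Oomen, and Reisinger (2023) prove consistency of a related resampling method, also for fixed policies. Barycentric weights are a standard way to discretize control problems (Munos and Moore 1998; Kushner and Dupuis 2001). To our knowledge, no earlier work determines the horizon or the minimax error for learning algorithms in continuous MDPs.

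For $T=1$, our estimation problem is close to treatment effect estimation. Relevant work includes the bias of matching (Abadie and Imbens 2006), its correction by polynomial fits (Holzmann and Meister 2024), and minimax lower bounds (Robins et al. 2009). Sen et al. (2017) use nearest neighbors to sample approximately from a conditional distribution. Axelrod et al. (2020) show that generating samples can be easier than learning their distribution. The threshold $\beta=d/2$ also appears in the asymptotic equivalence of regression experiments (Reiß 2008).

We borrow several tools. Our variance bound combines Hoeffding's (1948) decomposition with the revealment argument of Schramm and Steif (2010). Lemma 3 is a variant of the Hellinger chain rule (Jayram 2009). Theorem 6.2 uses moment matching (Lepski, Nemirovski, and Spokoiny 1999). Saturation at order two is classical for positive linear operators (DeVore 1972), and Theorem 6.1 establishes it for arbitrary simulators.

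## 4 Barycentric Evaluator

Returning the outcome of a neighbor at distance $r$ generally makes an error of order $r$, however smooth the dynamics are. If the neighbor is random and its mean position equals the request, the first-order error cancels. Algorithm 1 arranges this without knowing the logging distribution. Here $X_i-x$ denotes the representative in $(-1/2,1/2]^D$, and ties are broken by a fixed rule that ignores outcomes.

**Algorithm 1** Barycentric Evaluator

```
Input: log, learner 𝔸, horizon T, radius cap r̄ ≤ 1/4 (default 1/4)
Draw the first state s
for t = 1 to T do
    Get an action (k,u) from 𝔸 and set x = (s,u)
    Find the least r_t ≤ r̄ such that 0 is in the convex hull of
        {X_i − x : i unused, K_i = k, |X_i − x| ≤ r_t}
    if there is no such r_t then halt
    Choose at most D+1 of these points, and weights w_i ≥ 0,
        with Σ w_i = 1 and Σ w_i (X_i − x) = 0
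    Draw i with probability w_i and give Y_i to 𝔸
    Set s to the next state in Y_i
    Mark all the chosen points as used
```

Carathéodory's theorem shows that $D+1$ points suffice, and linear programming finds them. The learner is never rolled back and need not reveal its action probabilities. We discard the whole simplex so that the set of unused points carries no information about which vertex was drawn.

**Theorem 4.1.** *Under (A1)–(A3), for every learner and every $T$, the output of Algorithm 1 with the default cap is within total variation distance $C\sqrt{T/N^{\alpha}}$ of the online history $H_T$.*

*Proof Sketch.* Step $t$ has squared Hellinger error $O(r_t^{2b})$, and squared errors add. The main task is to bound $r_t$, since a shortage in one region makes requests consume points from other regions. We trace any large radius back to a place where local demand exceeded local supply. By (A2), a ball of radius $r$ receives about $Tr^d$ requests at most, whatever the learner does. It contains at least about $Nr^{d+m}$ logged points. Hence $r_t$ is typically $O(h)$, where $h=N^{-1/(m+\max(d,2b))}$, and $h^{2b}=N^{-\alpha}$.

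Running the evaluator on a constant number of disjoint parts of the log estimates $J$ to any constant accuracy, for horizons of order $N^\alpha$.

## 5 Deviation Guarantees

Splitting the log into many parts is wasteful when high accuracy is wanted, because each part is sparse and so has a large bias. We instead let the runs overlap. For suitable constants $C_1,C_2$, set

$$h=\Big(\frac{C_1\log N}{N}\Big)^{1/(m+\max(d,2b))},\qquad 
\lambda=\min\Big\{\frac12,\ \frac{C_2\,(Th^{-m}+h^{-D}\log N)}{N}\Big\}.$$

Each run keeps every transition independently with probability $\lambda$ and applies Algorithm 1 with cap $\bar r=h$. The run scores $f$ of its history, or zero if it halts. Let $\hat J$ be the average score of $R$ runs.

**Theorem 5.1.** *Under (A1)–(A3), for every learner, statistic and horizon,*

$$\mathbb E(\hat J-J)^2\le C\,T\Big(\frac{\log N}{N}\Big)^{\alpha}+\frac1R .$$

*Proof Sketch.* The bias is bounded as in Theorem 4.1. Runs may share many transitions, so they cannot be treated as independent. However, each transition is kept with probability $\lambda$, and a kept transition is read with probability at most $\delta=O(Th^d)$. These two facts imply that the variance due to the logged outcomes is $O(\lambda\delta)$.

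## 6 Limits on All Evaluators

Our lower bounds allow much more freedom than Algorithm 1 uses. A competing method may invent outcomes, rewind the learner, or steer the history toward states where the log happens to be dense. In the hard instances, the reward is one for label 2 and zero otherwise, and $f$ is the last reward.

**Theorem 6.1.** *Let $T\ge CN^{\alpha}$.*

*(a) For every procedure that maps a log and a description of the learner to a history, there is an instance satisfying (A1)–(A3) on which its output is at total variation distance at least $0.9$ from $H_T$.*

*(b) Suppose an estimator accesses the learner through at most $R$ calls, and on every instance with horizon $T+1$ is within $1/4$ of $J$ with probability at least $3/4$. Then $R\ge\exp(cT/N^{\alpha})$.*

*For $\beta\ge2$, both claims hold even if each $p_{k,x}(y)$ is a trigonometric polynomial of degree one in $x$.*

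*Proof Sketch.* Each outcome carries a random tag, and each tag has a secret smooth function of the input. A test that knows these functions detects outcomes that were invented or were logged far from where they are used. When $d\le2b$, there are too few logged transitions near the learner's action. When $d>2b$, the simulator must steer toward logged inputs. We make the logging density secretly uneven, so that steering is detected too.

The next bound also applies to estimators with full knowledge of the learner and unlimited computation.

**Theorem 6.2.** *For every $T\ge1$ and every estimator, some instance satisfying (A1)–(A3), with horizon $T+1$, has*

$$\mathbb E(\hat J-J)^2\ge c\min\Big\{1,\ \frac{T}{N^{\alpha_\beta}}\,e^{-C\sqrt{\log N}}\Big\}.$$

*The exponential factor can be omitted when $d\le2\beta$.*

*Proof Sketch.* We construct two families of environments whose logs look alike, but in which an online observation has means of opposite sign. A learner that takes a majority vote magnifies this difference by $\sqrt T$.

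For $\beta\le2$, Theorems 5.1 and 6.2 identify the minimax squared error as $\min\{1,T/N^{\alpha}\}$, up to a factor $N^{o(1)}$ uniform in $T$. When also $d\le2\beta$, the gap is at most logarithmic.

## 7 Smoothness Beyond Order Two

Higher-order interpolation needs negative weights. These cannot serve as sampling probabilities, but an estimator can still sum over all weighted histories. This shows that the saturation in Theorem 6.1(b) is a computational limit.

**Theorem 7.1.** *Assume (A1)–(A3) and $p_{k,x}\ge1/L$. For every $\beta>0$, some estimator with full knowledge of the learner satisfies*

$$\mathbb E(\hat J-J)^2\le C\,T\Big(\frac{\log^2N}{N}\Big)^{\alpha_\beta}+\frac{C}{\log N}.$$

*Proof Sketch.* We run backward induction on the learner's tree of histories, using local polynomial regression. The $j$th visit to a cell uses the $j$th batch of data. A potential function shows that the regression noise does not accumulate with $T$.

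## 8 Conclusion

We have determined, up to constants, how long logged data can simulate an arbitrary learner in a smooth continuous MDP. The first $2\min(\beta,2)$ state dimensions do not affect the exponent, whereas every continuous action dimension does.

Several limitations remain. Our constants can be exponential in the dimension, and we report no experiments. The upper bounds use one transition per logged episode, and do not cover boundaries or adaptively collected logs. The lower bounds for $d>2b$ use an unknown, rough logging distribution. Knowing that distribution, or knowing that the densities are also smooth in the outcome, may allow longer horizons.

# Appendix

## A Barycentric Evaluator Guarantees

**Lemma 1.** *Let $w_i\ge0$, $\sum w_i=1$, $\sum w_iv_i=0$ and $|v_i|\le r\le1/4$. Then*

$$\int\Big(\big(\textstyle\sum_i w_i\,p_{k,x+v_i}\big)^{1/2}-p_{k,x}^{1/2}\Big)^2d\nu_k\le Cr^{2b}.$$

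*Proof.* Fix $y$, and write $\psi(x)=p_{k,x}(y)^{1/4}$ and $\psi_i=\psi(x+v_i)$. If $\beta\le1$, each $\psi_i^2$ is within $Cr^\beta$ of $\psi(x)^2$. So is their quadratic mean $(\sum w_i\psi_i^4)^{1/2}$.

If $\beta>1$, put $a=\sum w_i\psi_i^2$. In the Taylor expansion of $\psi^2$ the linear terms cancel, so $|a-\psi(x)^2|\le Cr^b$. Since $\psi$ is Lipschitz,

$$0\le\sum_i w_i\psi_i^4-a^2=\tfrac12\sum_{i,j}w_iw_j(\psi_i-\psi_j)^2(\psi_i+\psi_j)^2\le Cr^2a.$$

Thus $a\le(\sum w_i\psi_i^4)^{1/2}\le a+Cr^2$. In both cases the integrand is at most $Cr^{2b}$. □

For use in Appendix B, we allow the log to be thinned, keeping each transition with probability $\lambda\in(0,1]$. Put $n=\lambda N$. Let $\mathbf X$ denote the logged inputs and $I$ the kept set.

Given $(\mathbf X,I)$, any history determines the radii, simplices and used points of Algorithm 1. At a step where the algorithm would halt, set $r_t=\bar r$, use no points, and continue. In Lemmas 2 and 3 we apply this bookkeeping to a *true online history*, independent of the log.

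**Lemma 2.** *If $0<r\le\bar r$ and $nr^m\ge C_0T$, then $\Pr(r_t\ge r)\le Ce^{-cnr^D}$ for every $t\le T$.*

*Proof.* We may assume $nr^D\ge1$. Consider only steps and logged points having the label played at step $t$.

A set that meets all $2^D$ open orthants around a point has that point in its convex hull, since no hyperplane separates them. Hence, at each step $j$, some open cube of side $r_j$ with a corner at $x_j$ contains no unused point.

Suppose $r_t\ge r$. Choose a step maximizing $r_j-|x_j-x_t|/2$, and call its radius $r_*$ and its position $x_*$. Comparison with step $t$ gives

$$r_*\ge r,\qquad |x_*-x_t|\le2r_*.$$

Comparison with any step $j$ gives $r_j\le r_*+|x_j-x_*|/2$. If step $j$ used a point in the empty cube at $x_*$, then $|x_j-x_*|\le r_*+r_j$. Together these inequalities give $|x_j-x_*|\le4r_*$, and therefore $|x_j-x_t|\le6r_*$.

Choose $\rho\in\{r,2r,4r,\dots\}$ with $\rho\le r_*<2\rho$, and define

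$$W_\rho=\#\{j\le T:|s_j-s_t|\le12\rho\}.$$

Divide the cube of radius $6\rho$ around $x_t$ into $24^D$ open grid cubes of side $\rho/2$, projected onto the torus. The empty cube at $x_*$ contains one of them. That grid cube originally held at most $(D+1)W_\rho$ kept points.

We bound the probability of this event for each fixed $\rho$. Given the online history, the count in each grid cube is binomial with mean at least $\mu=n(\rho/2)^D/B$. By the Chernoff bound, some count is at most $\mu/2$ with probability at most $24^De^{-\mu/8}$.

If no count is this small, the event requires $W_\rho\ge\mu/(2D+2)$. By (A2), each state falls in a previously specified ball of radius $12\rho$ with conditional probability at most $\zeta=B(24\rho)^d$. Each step after $t$ therefore multiplies $\mathbb Ee^{W_\rho}$ by at most $1+(e-1)\zeta\le e^{2\zeta}$. For the earlier steps, let $W^-(z)$ count the states before time $t$ within $12\rho$ of $z$. Since $s_t$ has conditional density at most $B$,

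$$\mathbb Ee^{W^-(s_t)}\le B\int\mathbb Ee^{W^-(z)}dz\le Be^{2\zeta(t-1)}.$$

Thus $\mathbb Ee^{W_\rho}\le eBe^{2\zeta T}$. For large $C_0$, the condition $n\rho^m\ge C_0T$ gives $2\zeta T\le\mu/(4D+4)$. Markov's inequality then yields

$$\Pr\big(W_\rho\ge\mu/(2D+2)\big)\le eBe^{-\mu/(4D+4)}.$$

Summing both bounds over the dyadic values of $\rho$ proves the lemma. □

**Lemma 3.** *Let $\mathrm{TV}(\mathbf X,I)$ be the distance between the online history and the output of Algorithm 1 given $(\mathbf X,I)$. Then*

$$\mathbb E\,\mathrm{TV}(\mathbf X,I)^2\le C\sum_{t\le T}\Big(\mathbb Er_t^{2b}+\Pr(\text{step }t\text{ would halt})\Big).$$

*Proof.* Condition on $(\mathbf X,I)$. We may imagine that each $Y_i$ is drawn only when it is read. The simplex and weights are determined by the history, and consist of unread points. So the evaluator's next outcome has conditional density $q_t=\sum w_i\,p_{k_t,X_i}$, while the online density is $p_t=p_{k_t,x_t}$. At a halting step, $q_t$ puts all its mass on an extra symbol.

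Let $\eta_t=\int(\sqrt{q_t}-\sqrt{p_t})^2$, and let $S=\sum_t\mathbb E\eta_t$ under the online law. By Lemma 1, $\eta_t\le Cr_t^{2b}$, except that $\eta_t=2$ at a halting step.

Put $\xi_t=\sqrt{q_t(y_t)/p_t(y_t)}-1$. Under the online law, its conditional mean is $-\eta_t/2$ and its conditional second moment is at most $\eta_t$. Orthogonality of martingale differences gives $\mathbb E|\sum\xi_t|\le\sqrt S+S/2$.

The learner's action probabilities cancel in the likelihood ratio. Using $\log(1+\xi)\ge\xi-\xi^2$ for $\xi\ge-1/2$, we obtain

$$\begin{aligned}
\mathrm{TV}&=\mathbb E\Big(1-\prod_t(1+\xi_t)^2\Big)_+\\
&\le\Pr(\min_t\xi_t<-\tfrac12)+2\,\mathbb E\Big|\sum_t\xi_t\Big|+2\,\mathbb E\sum_t\xi_t^2\ \le\ 2\sqrt S+7S.
\end{aligned}$$

Since $\mathrm{TV}\le1$, this gives $\mathrm{TV}^2\le81S$. Now average over $(\mathbf X,I)$. □

**Proof of Theorem 4.1.** We may assume $T\le N^\alpha/C_0$. Let $h=N^{-1/(m+\max(d,2b))}$. Then $Nh^m\ge N^\alpha\ge C_0T$ and $Nh^D\ge1$. Integrating Lemma 2, with $n=N$, over $r\ge h$ gives

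$$\mathbb Er_t^{2b}\le h^{2b}+CN^{-2b/D}\le CN^{-\alpha}.$$

A halting step has $r_t=1/4$, so its probability is at most $4^{2b}\mathbb Er_t^{2b}$. Lemma 3, convexity of total variation and Jensen's inequality finish the proof. □

## B Deviation Proofs

**Lemma 4.** *Let $Y_1,\dots,Y_N$ be independent. A randomized procedure keeps each index independently with probability $\lambda\le1/2$, adaptively reads some kept variables, and outputs $Z\in[0,1]$. Suppose that, given the kept set $I$, each variable is read with probability at most $\delta$. Then $\mathrm{Var}(\mathbb E[Z\mid Y])\le4\lambda\delta$.*

*Proof.* Fix $I$, and let $\mathbb E[Z\mid Y,I]=\sum_{S\subseteq I}F^I_S$ be the Hoeffding decomposition. Thus $F^I_S$ depends only on the variables in $S$ and has mean zero in each of them. For $j\ge1$ put $g=\sum_{|S|=j}F_S^I$. Following Schramm and Steif, we show that $\|g\|_2^2\le j\delta$.

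Let $\mathcal V$ consist of the procedure's randomness and everything it read. Given $\mathcal V$, the unread variables are independent with their original laws. A term of $g$ whose set contains a read index depends on fewer than $j$ unread variables. It is therefore conditionally orthogonal to every term whose set is entirely unread. The latter terms have conditional mean zero, so

$$\mathbb E[g^2\mid\mathcal V]\ge\mathbb E[g\mid\mathcal V]^2+\sum_{|S|=j,\ S\text{ unread}}\|F^I_S\|_2^2 .$$

A given set of size $j$ contains a read index with probability at most $j\delta$. Taking expectations gives $\|\mathbb E[g\mid\mathcal V]\|_2^2\le j\delta\|g\|_2^2$. Since $Z$ is determined by $\mathcal V$,

$$\|g\|_2^2=\mathbb E[Zg]\le\|\mathbb E[g\mid\mathcal V]\|_2\le\sqrt{j\delta}\,\|g\|_2,$$

which proves the claim.

The $S$-component of $\mathbb E[Z\mid Y]$ is $\mathbb E_IF^I_S$, where $F^I_S=0$ unless $S\subseteq I$. By Cauchy–Schwarz, its squared norm is at most $\lambda^{|S|}\mathbb E_I\|F^I_S\|_2^2$. The variance is thus at most $\delta\sum_{j\ge1}j\lambda^j\le4\lambda\delta$. □

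**Proof of Theorem 5.1.** We may assume $T\le h^{-2b}$. Choose $C_2\ge C_0$ large, and then $C_1\ge4C_2$. This makes the second term in the definition of $\lambda$ at most $1/2$, so $n=\lambda N=C_2(Th^{-m}+h^{-D}\log N)$.

Let $F$ be the expected score of a run given the whole log. Then

$$\mathbb E(\hat J-J)^2\le\frac1R+\mathbb E\,\mathrm{Var}(F\mid\mathbf X)+\mathbb E\big(\mathbb E[F\mid\mathbf X]-J\big)^2 .$$

Every radius is at most $h$. By Lemma 2, a step would halt with probability at most $Ce^{-cnh^D}\le C/N$. By Lemma 3 and Jensen's inequality, the last term is at most $CTh^{2b}$.

Now fix $\mathbf X$ and the kept set. A run reads $Y_i$ only if one of its states is within $h$ of the state in $X_i$. Each simulated state after the first comes from a previously unread outcome, so all of them have conditional density at most $B$. Lemma 4 therefore applies with $\delta=\min\{1,BT(2h)^d\}$. Using $\delta\le1$ for the first term of $n$ and $\delta\le CTh^d$ for the second,

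$$\mathrm{Var}(F\mid\mathbf X)\le\frac{CTh^{-m}\log N}{N}\le CTh^{\max(d,2b)}\le CTh^{2b}.$$

Finally, $h^{2b}=(C_1\log N/N)^\alpha$. □

## C Proof of Theorem 6.1

Let $h=N^{-1/(m+\max(d,2b))}$, so that $h^{2b}=N^{-\alpha}$. We construct a random instance and a test on histories that depends on the instance. Call a history a *candidate* if it is computed from the data and independent randomness. With probabilities averaged over the instance, we will show:

**(i)** The online history passes with probability at least $0.98$.

**(ii)** On an event for the data of probability at least $0.98$, any candidate passes with conditional probability at most $\eta=\exp(-cT/N^\alpha)$.

### Outcomes

We use a scale $\gamma\in[ch,1/2]$, specified below. If $\beta\ge2$, let $\omega=1$. Otherwise let $\omega=\lceil1/\gamma\rceil$. Put $a=c\,\omega^{-\beta}$ with $c$ small.

For each tag $\ell$ in a large finite set, independently draw

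$$F_\ell(x)=\cos(2\pi\xi x_j+\theta).$$

Here the coordinate $j$ and the phase $\theta$ are uniform. The frequency $\xi$ is $0$ with probability $1/2$, and is otherwise uniform on $\{1,\dots,\omega\}$.

An outcome contains a uniform tag $\ell$ and a sign $\varepsilon$. Given the tag, the sign has mean $aF_\ell(x)$ under label 1 and is fair under other labels. The next state is drawn independently from a density $q\le2$. For label 1 the outcome density is $1+\varepsilon aF_\ell(x)$ relative to a measure that does not depend on $x$. Hence (A1) and (A2) hold, and all densities are at least $1/2$. We take so many tags that, with probability at least $0.999$, none repeats within the data or within the online history.

The functions $F_\ell$ have mean zero and covariance

$$\kappa(v)=\mathbb EF_\ell(x)F_\ell(x+v)=\frac14+\frac1{4D\omega}\sum_{j=1}^D\sum_{\xi=1}^{\omega}\cos(2\pi\xi v_j)\in[0,\tfrac12].$$

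Suppose $|v_j|\ge\gamma$ for some $j$. For $\omega=1$, we have $1-\cos(2\pi v_j)\ge8\gamma^2$. For $\omega=\lceil1/\gamma\rceil$, the average of the cosines in this coordinate is at most $1/(\omega|\sin\pi v_j|)\le1/2$. In both cases there is $\Delta=c\gamma^b\le a/2$ such that

$$a\kappa(v)\le a/2-\Delta\qquad\text{whenever }|v|\ge\gamma. \tag{1}$$

**Test 1** requires distinct tags and $\frac1T\sum_t\varepsilon_tF_{\ell_t}(x_t)\ge a/2-\Delta/20$.

Our learners play label 1 and ignore outcomes during the first $T$ steps. Given their inputs and distinct tags, the online summands are independent with mean $a/2$. By Hoeffding's inequality, the sum falls short with probability at most $e^{-T\Delta^2/800}$. This is small because $T\ge CN^\alpha$.

Given data with distinct tags, the $F_\ell$ remain independent. If $\ell$ was logged with label 1, position $X_i$ and sign $\varepsilon_i$, Bayes' rule gives

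$$\mathbb E[F_\ell(x)\mid\text{data}]=\varepsilon_i\,a\,\kappa(x-X_i).$$

For every other tag this mean is zero.

Call step $t$ of a candidate *close* if its tag occurs in the data with label 1 and $|X_i-x_t|<\gamma$. Each summand of Test 1 has conditional mean at most $a/2$. By (1), the mean is at most $a/2-\Delta$ if the step is not close. Hoeffding's inequality shows that a candidate with at least $T/10$ steps that are not close satisfies

$$\Pr(\text{passes Test 1}\mid\text{data})\le e^{-T\Delta^2/800}. \tag{2}$$

It remains to rule out candidates in which nearly all steps are close.

### Case 1: $T\ge200N(2h)^m$

This case always applies when $d\le2b$, since then $Nh^m=N^\alpha$. Take $\gamma=h$, and let all states and logged inputs be uniform. The learner always plays $(1,0)$. The test checks these actions and applies Test 1, so (i) holds.

By Markov's inequality, with probability at least $0.99$, at most $100N(2h)^m\le T/2$ logged inputs have $|u|<h$. A candidate with the right actions and distinct tags then has at most $T/2$ close steps. Thus (2) gives (ii).

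### Case 2: $T<200N(2h)^m$

Now $d>2b$, $h=N^{-1/D}$ and $T\le200N$. Divide $\mathbb T^D$ into $M\ge10^5N$ cells of side $\tau=1/\lceil(10^5N)^{1/D}\rceil$, and put $\gamma=\tau/(400D)$.

Let $\sigma(x)$ be an independent fair sign on each cell. Set $g=1+\sigma/2$ and $Z=1+\int g$. Logged inputs have density $g/Z$ on label 1 and $1/((A-1)Z)$ on each other label, so (A3) holds. Next states follow the corresponding marginal

$$q(s)=\frac{1+\int g(s,u)\,du}{Z}\le2.$$

The first state is uniform, and the learner plays label 1 with uniform $u$.

We give the evaluator richer data: a Poisson process of inputs, with intensity $4NZ$ times the input density, marked with tags and signs. Its expected size is at least $6N$, so it has at least $2N$ points with probability $1-o(1)$. On that event it generates a correctly distributed log. After ordering the points at random, use the first $N$ as logged inputs and the states of the following $N$ as next states.

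Given this process, the cell signs are independent of each other and of the $F_\ell$. A cell with $j$ points of label 1 has posterior odds $3^je^{-4N/M}$ in favor of $\sigma=1$. Its posterior mean is therefore at least $0.49$ if $j\ge1$, and at least $-0.01$ if $j=0$.

Call a step *regular* if $x_t$ lies in a cell not visited earlier and is at least $\gamma$ from that cell's boundary. **Test 2** requires at most $0.02T$ irregular steps and

$$\sum_{t\text{ regular}}\sigma(x_t)\le0.3T.$$

The full test consists of Tests 1 and 2.

Online, each step is irregular with conditional probability at most $2T/M+2D\gamma/\tau<0.01$. Write $\bar\sigma(s)=\int\sigma(s,u)\,du$. With probability $1-o(1)$ we have $|\int\sigma|\le0.005$. In that case, for $t\ge2$,

$$\mathbb E[\sigma(x_t)\mid\sigma]=\frac1Z\int\bar\sigma\,(2+\bar\sigma/2)\,ds\le0.26.$$

By the Azuma–Hoeffding inequality, with probability $1-o(1)$ there are at most $0.02T$ irregular steps and $\sum_t\sigma(x_t)\le0.28T$. Test 2 then passes, which gives (i).

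Consider a candidate with more than $0.9T$ close steps and at most $0.02T$ irregular steps. At least $0.88T$ of its steps are both close and regular. They lie in distinct cells, each containing a data point of label 1. The sum in Test 2 thus has independent terms and conditional mean at least $(0.49\cdot0.88-0.01)T>0.4T$. It passes with probability at most $e^{-cT}$. Together with (2), this gives (ii).

### Completing the proof

The learners above do not depend on the random instance. So any simulator's output is a candidate, and it passes with probability at most $0.02+\eta$. By (i), its average total variation error is at least $0.96-\eta\ge0.9$. This proves (a).

For (b), extend the learner by one step in two ways. Learner $\mathbb A_0$ plays label 1, so $J=0$. Learner $\mathbb A_1$ switches to label 2 exactly when its history passes the test. By (i) and Markov's inequality, it has $J>1/2$ with probability at least $0.96$ over the instance.

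Run the estimator on both learners with the same log and randomness. Its answers must differ with probability at least $0.75+0.96\cdot0.75-1=0.47$. They can differ only if some call to $\mathbb A_0$ contains a passing history. The histories in these calls are candidates, so $0.47\le0.02+R\eta$. Adjusting $c$ proves (b). □

## D Proof of Theorem 6.2

All states are uniform and independent. Each outcome contains a sign $\varepsilon$, with mean $\theta z(x)$ under label 1 and mean zero otherwise, where $\theta\in\{-1,1\}$. The learner plays label 1 for $T$ steps. It then plays label 2 if the majority of the signs is positive and label 1 if it is negative, breaking ties fairly.

The signs it sees will be i.i.d. with some mean $\theta\bar z$. For $\bar z\ge0$, the standard binomial estimate gives

$$\theta\,(J-\tfrac12)\ge c\min\{1,\bar z\sqrt T\}. \tag{3}$$

**The case $d\le2\beta$.** Let $h=N^{-1/(m+2\beta)}$ and $z(x)=ch^\beta\varphi(u/h)$. Here $\varphi$ is a smooth bump supported in $(-1/2,1/2)^m$ with $\varphi(0)=1$, and $\varphi=1$ if $m=0$. Logged inputs are uniform, and the learner plays $u=0$.

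For small $c$, (A1) holds. The Kullback–Leibler divergence between the logs for $\theta=\pm1$ is at most $Cc^2Nh^{2\beta+m}\le1/8$. Since $\bar z^2=c^2N^{-\alpha_\beta}$, Le Cam's two-point method and (3) give the result.

**The case $d>2\beta$.** Let $n=\lceil\sqrt{\log N}\rceil$. Divide $\mathbb T^D$ into $M$ cells of side $\tau=1/\lceil(10N)^{(1+1/n)/D}\rceil$. In each cell independently, draw $i\sim\mathrm{Binomial}(n,1/2)$ and set

$$g=\frac14+\frac i{2n},\qquad\psi=(-1)^i.$$

An $n$th finite difference annihilates polynomials of degree below $n$. Hence $\mathbb E[\psi g^j]=0$ for $j<n$. The same finite difference applied to $1/g$ gives

$$\mathbb E\frac\psi g=\frac{2^{-n}\,n!\,(2n)^{-n}}{\prod_{i=0}^n(1/4+i/(2n))}\ge(4e)^{-n}. \tag{4}$$

Logged positions are uniform. Label 1 is chosen with probability $g$, and the other labels share the remainder equally. In cell $Q$, let

$$z(x)=c\,\tau^\beta\varphi_Q(x)\,\psi/g,$$

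where $\varphi_Q$ is a fixed nonnegative smooth bump, rescaled to have support inside $Q$. Assumptions (A1)–(A3) hold for small $c$.

Given its position, a logged observation with label 1 and sign $\varepsilon$ has likelihood $(g+\varepsilon\theta c\tau^\beta\varphi_Q(x)\psi)/2$. Any other observation has likelihood $(1-g)/(2A-2)$. Consider a cell with at most $n$ observations. Since $(\theta\psi)^2=1$, the part of their joint likelihood that depends on $\theta$ is $\theta\psi$ times a polynomial in $g$ of degree below $n$. Its expectation is zero.

The two mixtures of logs therefore agree unless some cell has more than $n$ observations. This has probability at most $N^{n+1}/M^n\le0.1$.

The learner plays uniform $u$, so $\bar z$ is a constant times $\tau^\beta$ times the average of $\psi/g$ over the cells. By (4) and Chebyshev's inequality, this average is at least $(4e)^{-n}/2$ except with probability $64(4e)^{2n}/M=o(1)$. Outside that event,

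$$\bar z^2\ge cN^{-2\beta/D}e^{-C\sqrt{\log N}}.$$

Draw $\theta$ uniformly. The two mixtures are within $0.1$ in total variation, so any estimator has $\theta(\hat J-1/2)\le0$ with probability at least $0.45$. With probability at least $0.45-o(1)$, this happens while the bound on $\bar z$ also holds. The result follows from (3), because $\alpha_\beta=2\beta/D$. □

## E Proof of Theorem 7.1

Let $h=1/\lfloor(N/(C_1\log^2N))^{1/(m+\max(d,2\beta))}\rfloor$, with $C_1$ large. We may assume $T\le h^{-2\beta}$. Divide $\mathbb T^D$ into cells of side $h$, and put $V=\lceil2BTh^d+2\log N\rceil$.

By (A2), the number of online visits to a state cube of side $h$ has exponential moment at most $e^{2BTh^d}$. There are at most $N$ such cubes. So, with probability at least $1-1/N$, no cell is visited more than $V$ times. Set $f$ to zero on all other histories. This changes $J$ by at most $1/N$.

**Regression weights.** Split the log into $V$ batches of size $\lfloor N/V\rfloor$, and each cell into $G^D$ equal subcells, for a large constant $G$. We have $Nh^D/V\ge cC_1\log N$. By Chernoff and union bounds, with probability at least $1-1/N$, every batch contains at least $\lceil\log N\rceil$ points of each label in each subcell. If this fails, output zero. Otherwise keep exactly that many points, chosen without looking at outcomes. From now on, condition on the logged inputs.

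Fix a batch, a label and a cell, and rescale the cell to the unit cube. The normalized Gram matrix of the monomials of degree below $\beta$ is within $O(1/G)$ of their Lebesgue Gram matrix. For large $G$, its least eigenvalue is therefore at least $c$. For each $x$ in the cell, least squares gives weights $|w_i|\le C/\log N$ that reproduce these monomials at $x$.

Define $\hat P=\sum w_i\delta_{Y_i}$, $\bar P=\mathbb E\hat P$ and $P=P_{k,x}$. All three have total mass one. By Taylor's theorem, the density of $\bar P$ is within $Ch^\beta$ of $p_{k,x}$. Since $1/L\le p\le L^4$, we get $\|d\bar P/dP-1\|_{L^2(P)}\le\Delta:=Ch^\beta$. For every fixed bounded function $v$, we also get

$$|\bar Pv-Pv|\le\Delta\sqrt{\mathrm{Var}_Pv},\qquad \mathrm{Var}(\hat Pv)\le\kappa\,\mathrm{Var}_Pv,$$

where $\kappa=C/\log N\le1/4$. The first inequality and Cauchy–Schwarz imply

$$(\bar Pv)^2+\tfrac12\mathrm{Var}_Pv\le(1+2\Delta^2)\,P(v^2). \tag{5}$$

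**The estimator.** Define $U$ by backward induction. On complete histories, $U=f$. Once some cell has been visited more than $V$ times, $U=0$. Otherwise, let $H$ be a history ending in an action, whose last input is the $j$th visit to its cell. Set

$$U(H)=\hat P\hat v,$$

where $\hat P$ uses batch $j$ in that cell. Here $\hat v(y)$ is the value of $U$ after outcome $y$, averaged over the learner's next action. The estimate $\hat J$ is the average of $U$ over the first state and action.

For fixed $H$, no extension of $H$ uses the same batch in the same cell. Hence $\hat P$ and $\hat v$ are independent.

**Variance.** Put $\bar v=\mathbb E\hat v$ and $e=\hat v-\bar v$. Independence gives $\mathbb EU(H)=\bar P\bar v$ and

$$\mathrm{Var}\,U(H)\le\mathbb E(\bar Pe)^2+2\kappa\,\mathbb E\,\mathrm{Var}_Pe+2\kappa\,\mathrm{Var}_P\bar v .$$

Let $\Phi(H)=\mathrm{Var}\,U(H)+4\kappa(\mathbb EU(H))^2$. Applying (5) to $e$ and to $\bar v$ gives

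$$\Phi(H)\le(1+2\Delta^2)\,P\big(\mathbb Ee^2+4\kappa\bar v^2\big).$$

By Jensen's inequality, the right side is at most $1+2\Delta^2$ times the expectation of $\Phi$ after one more online step. On complete histories $\Phi\le4\kappa$. It follows that

$$\mathrm{Var}\,\hat J\le4\kappa e^{2T\Delta^2}\le C/\log N.$$

**Bias.** Unrolling the recursion shows that $\mathbb E\hat J$ is the online expectation of $f\prod_t(d\bar P_t/dP_t)(y_t)$. Here we take $\bar P_t=P_t$ once the visit limit is exceeded. The product is a martingale with mean one and second moment at most $(1+\Delta^2)^T$. By Cauchy–Schwarz, the squared bias is at most $e^{T\Delta^2}-1\le CTh^{2\beta}$.

Adding the variance and the two exceptional events proves the theorem. □
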